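# Learning Exactly Optimal Threshold Policies for Media Streaming at the Wireless Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

An access point serving $N$ video clients can give priority to only a few of them. Bura et al. model this choice as a constrained Markov decision process (CMDP), and prove that a primal-dual natural policy gradient (NPG) algorithm has time-averaged optimality gap and constraint violation $O(1/\sqrt T)$. We show that the same CMDP can be solved exactly in $O(M^2\log^2L+M\log L\log N)$ rounds, where $L$ is the buffer size and $M$ is the largest stall count recorded. In each round, a client evaluates its gradient in at most one state. The number of rounds does not depend on the accuracy, the discount factor, the initial distribution or a Slater constant. Every policy output along the way is feasible, and its optimality gap decays geometrically. The proof rests on a structural fact: under every policy, optimal or not, the advantage of priority service changes sign at most once as the buffer fills during playback.

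## 1 Introduction

A video client with a full buffer gains little from faster service, while a client close to a stall may gain a great deal. Bura et al. [1] use this observation to design a controller that assigns each client to a high or a low service class, subject to a budget on the high class. Their main theorem [1, Theorem 3] analyzes a primal-dual NPG algorithm with exact advantage functions. After $T$ iterations, the time-averaged optimality gap and constraint violation are at most

$$
\frac{4N}{(1-\gamma)^2\sqrt T}\qquad\text{and}\qquad\frac{(2/\xi+4\xi)N^2}{(1-\gamma)^2\sqrt T},
$$

where $\gamma$ is the discount factor and $\xi$ is the Slater constant.

Although threshold policies motivate that algorithm, it keeps one parameter per state, and its analysis applies to any two-action model. How much faster can we learn if the threshold structure is used in the analysis as well? We show that it yields the exact optimum, at a cost polylogarithmic in the buffer size and the number of clients.

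### 1.1 Main Results

We first prove a single-crossing property for the advantage function of an arbitrary policy (Theorem 1). It holds in a model that contains that of [1] and also lets the service and playback rates vary with the state.

We then give a primal-dual algorithm that moves the thresholds according to the sign of the natural gradient (Theorem 2). With $R=\Theta(M\log L)$, its latest output after $T$ rounds has zero constraint violation and an optimality gap that decays as $2^{-T/(4R)}$. It stops at an exactly optimal stationary policy within $12R(R+\log_2N)$ rounds. For fixed $M,N$ and large $L$, the entire run reads fewer advantage values than one iteration of the algorithm in [1].

Finally, we show that geometric convergence, down to an error floor, and feasibility both survive evaluation errors (Theorem 3). The cost $R$ of optimizing at one price is optimal up to a constant among deterministic methods that use only signs (Proposition 1).

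### 1.2 Related Work

The analysis in [1] adapts that of Ding et al. [2], and faster methods are known for general CMDPs. Liu et al. [3] obtain an averaged rate $O(\log T/T)$. Ying et al. [4] bisect on a single multiplier. Gladin et al. [5] use cutting planes and need $O((1-\gamma)^{-1}\log^2(1/\epsilon))$ full gradients for accuracy $\epsilon$. Both assume Slater's condition, together with coverage or ergodicity. The optimistic method of [6] converges linearly, at an instance-dependent rate. Lu et al. [7] survey last-iterate results and obtain $\tilde O(\epsilon^{-2})$ without coverage. All of these bounds diverge as $\epsilon\to0$. Policy iteration is exact for unconstrained problems, but its general bounds grow polynomially with the number of states and the horizon [8].

Singh and Kumar [9] establish price decomposition and threshold optimality for streaming. Proving threshold optimality through policy iteration goes back to Lin and Kumar [10] and Hajek [11], and Theorem 1 is in that spirit. Roy et al. [12] learn thresholds by gradient steps in unconstrained problems, with asymptotic guarantees.

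Our algorithm borrows several classical ideas. The exact price search is Megiddo's parametric search [13] with Cole's weighted medians [14]. The recursion for the two lowest buffer levels is the usual one for unique sink orientations [15]. That one constraint requires randomization in only one state goes back to Beutler and Ross [16].

## 2 Problem Formulation

Clients may have different rates, costs and initial distributions $\rho$. We omit the client index where possible.

**State and Actions:** A state is $s=(x,y)\in\mathcal S=\{0,\dots,L\}\times\{0,\dots,M\}$, with buffer level $x$ and stall count $y$, where $L\ge2$ and $M\ge1$. The states with a given $y$ form a *layer*. Action $1$ is high priority, action $2$ is low priority, and $g(a)=\mathbb 1\{a=1\}$. A stationary policy takes action $1$ with probability $\pi(s)$.

**State Transition Structure:** With probability $\alpha\in[0,1)$, the session ends and the state resets to $(0,0)$. Otherwise, the buffer moves up by one with probability $\mu_a(s)(1-\beta(s))$, moves down by one with probability $(1-\mu_a(s))\beta(s)$, and is unchanged with the remaining probability. Here $0\le\mu_2(s)<\mu_1(s)\le1$ and $\beta(s)\in[0,1]$. Moves out of $\{0,\dots,L\}$ have no effect. A down move from $(1,y)$ leads to $(0,\min\{y+1,M\})$, and no other move changes $y$.

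**Cost Structure:** The expected one-step cost is $c(s,a)\in[0,1]$, which is the normalization used in the proofs of [1].

**Assumption 1.** In every layer, the following hold on $2\le x\le L$.

- **B1.** The cost $c((x,y),a)$ does not depend on $x$.
- **B2.** The rate $\beta$ is non-decreasing in $x$, while $\mu_1-\mu_2$ and $\mu_2/\mu_1$ are non-increasing in $x$.

The model of [1] satisfies Assumption 1: its rates are constant, and its conditions A2 and A3 imply B1. Condition B2 also permits $\mu_a(x,y)=\mu_a\varphi(x)$ for any positive non-increasing $\varphi$, as when a player requests larger segments at higher buffer levels. We write $\kappa(y)=c((2,y),1)-c((2,y),2)$. It vanishes if all playback transitions in a layer cost the same.

**Relaxed CMDP:** Let $J_c$ and $J_g$ be a client's expected $\gamma$-discounted sums of $c$ and $g$, where $\gamma\in(0,1)$. Let $J_\lambda=J_c+\lambda J_g$ for a price $\lambda\ge0$. A bar denotes a sum over clients. For a budget $\bar K\ge0$, the problem addressed by [1, Theorem 3] is

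$$
J^*=\inf\{\bar J_c^\sigma:\ \bar J_g^\sigma\le\bar K\}.\tag{1}
$$

Here $\sigma$ ranges over all joint policies, including centralized and history-dependent ones.

**Notation:** Put $\delta=\gamma(1-\alpha)$ and $H=1/(1-\delta)\le1/(1-\gamma)$. Let $P_a$ and $P^\pi$ be the transition kernels conditional on no reset. Let $V_\lambda^\pi$ be the $\delta$-discounted value of $c+\lambda g$ under $P^\pi$. Substitution in the Bellman equation shows that the true value function is

$$
V_\lambda^\pi(s)+\frac{\gamma\alpha}{1-\gamma}V_\lambda^\pi(0,0).\tag{2}
$$

The true advantage function $A^\pi_\lambda$ therefore satisfies

$$
\Delta_\lambda^\pi(s)\triangleq A_\lambda^\pi(s,1)-A_\lambda^\pi(s,2)=c(s,1)-c(s,2)+\lambda+\delta\big((P_1-P_2)V_\lambda^\pi\big)(s).\tag{3}
$$

This is affine in the price, $\Delta_\lambda^\pi=\Delta_c^\pi+\lambda\Delta_g^\pi$. In layer $y$, it depends only on the policy in layers $y,\dots,M$.

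At a given price, $\pi$ is *$\epsilon$-greedy* in state $s$ if $A_\lambda^\pi(s,a)\ge-\epsilon$ for both actions. It is *greedy* if it is $0$-greedy in every state.

**Queries:** A query names a policy and returns either the pair $(\Delta_c^\pi(s),\Delta_g^\pi(s))$ in one state, or the number $J_g^\pi$. Reading $\kappa(y)$ also counts as a query. In a *round*, each client makes at most one query. For comparison, an iteration of [1] evaluates $J_g^\pi$ and the advantages in all $(L+1)(M+1)$ states.

## 3 Structure of the Advantage Function

Fix a price $\lambda$ and a layer $y$. Its *orientation* is $o=+1$ if $\lambda+\kappa(y)\ge0$, and $o=-1$ otherwise. The *expensive* action is action $1$ if $o=+1$ and action $2$ otherwise. The other action is *cheap*.

**Theorem 1.** Let $\pi$ be any stationary policy, and let $2\le x_0\le x\le L$.

(a) If $o\Delta_\lambda^\pi(x_0,y)\ge0$, then $o\Delta_\lambda^\pi(x,y)\ge0$.

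(b) Suppose that $\pi$ takes the cheap action at all levels $x_0,\dots,L$ of layer $y$, and let $\epsilon\ge0$. If $o\Delta_\lambda^\pi(x_0,y)\ge-\epsilon$, then $o\Delta_\lambda^\pi(x,y)\ge-\epsilon$.

The theorem follows from the next lemma, proved in Appendix A.2. A subscript $x$ denotes a rate in state $(x,y)$, and $w_x=\mu_{1,x}-\mu_{2,x}$.

**Lemma 1.** Let $x_0\ge2$, $C,\ell\in\mathbb R$, $u_x\in[0,1]$ and $m_x=\mu_{2,x}+u_xw_x$. Suppose that $v_{x_0-1},\dots,v_L$ satisfy

$$
(1-\delta)v_x=C+\ell u_x+\delta\big[(1-m_x)\beta_xD_x-m_x(1-\beta_x)D_{x+1}\big],\qquad x_0\le x\le L,\tag{4}
$$

where $D_x=v_{x-1}-v_x$ and $D_{L+1}=0$. Put $b_x=\delta[\beta_xD_x+(1-\beta_x)D_{x+1}]$, and let $o\in\{\pm1\}$ satisfy $o\ell\ge0$. If $o(\ell-w_xb_x)\ge0$ holds at $x=x_0$, then it holds for all $x_0\le x\le L$.

*Proof of Theorem 1.* Take $v_x=V_\lambda^\pi(x,y)$, $u_x=\pi(x,y)$, $C=c((2,y),2)$ and $\ell=\lambda+\kappa(y)$. Then (4) is the Bellman equation of $\pi$, and (3) gives $\Delta_\lambda^\pi(x,y)=\ell-w_xb_x$. Lemma 1 proves (a).

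For (b), if $o=+1$ then $u_x=0$ for $x\ge x_0$, so (4) also holds with $(C,\ell+\epsilon)$. If $o=-1$ then $u_x=1$, so (4) also holds with $(C+\epsilon,\ell-\epsilon)$. In either case, Lemma 1 applies to $o\Delta_\lambda^\pi+\epsilon$. ∎

Accordingly, a *threshold policy* uses one action for $2\le x\le k(y)$ and the other for $x>k(y)$, where $k(y)\in\{1,\dots,L\}$. Its actions at $x=0$ and $x=1$ are separate parameters.

**Remark:** The form stated in [1, Theorem 2], with one threshold covering all $x\ge0$, can fail under the assumptions made there. Take $M=1$ and constant rates in $(0,1)$. Let a transition from $(x,y)$ cost $y$, except that transitions into $(0,0)$ are free. Every path to the first stall passes through $(1,0)$, so at $\lambda=0$ the optimal values satisfy

$$
V(0,0)<V(1,0),\qquad V(2,0)<V(1,0)<V(0,1).
$$

By (3), low priority is strictly optimal at $(0,0)$ and high priority is strictly optimal at $(1,0)$. This persists for small $\lambda>0$. We do not use that theorem.

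## 4 Learning the Optimal Threshold

By [1, Lemma 4], $\Delta_\lambda^\pi(s)/(1-\gamma)$ is coordinate $s$ of the natural gradient. Our primal update reads the coordinate next to the current threshold, moves the threshold in the descent direction, and halves the step. We describe it for estimates $\hat\Delta$ satisfying $|\hat\Delta-\Delta_\lambda^\pi|\le\zeta$, where $\pi$ is the current policy. Exact queries correspond to $\zeta=0$.

> **Algorithm 1: SWEEP$(\lambda)$**
>
> Start from $\pi\equiv0$. For $y=M,\dots,0$, determine the orientation $o$ and call SOLVE(0). Return $\pi$.
>
> **SOLVE($i$), for $i\in\{0,1\}$:**
> 1. Set $\pi(i,y)=0$ and call SOLVE($i+1$).
> 2. If $\hat\Delta(i,y)<-\zeta$, set $\pi(i,y)=1$ and call SOLVE($i+1$) again.
>
> **SOLVE(2):** The expensive action is used up to the threshold.
> 1. Set $(k,k')=(1,L)$.
> 2. While $k<k'$, put $j=\lceil(k+k')/2\rceil$ and set the threshold to $j-1$. If $o\hat\Delta(j,y)<-\zeta$, set $k=j$. Otherwise set $k'=j-1$.
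> 3. Set the threshold to $k$.

**Lemma 2.** SWEEP$(\lambda)$ makes at most

$$
R\triangleq4(M+1)(\lceil\log_2L\rceil+1)
$$

comparisons, each using one query. It returns a threshold policy that is $8H^2\zeta$-greedy in every state.

### 4.1 Convergence of the Primal-Dual Algorithm

Let $\zeta=0$. The controller maintains prices $0\le\lambda^-\le\lambda^+\le H$ and joint threshold policies $\pi^-,\pi^+$ such that

$$
\text{every client's }\pi^\pm\text{ is greedy at }\lambda^\pm,\qquad\bar J_g^{\pi^+}\le\bar K<\bar J_g^{\pi^-}.\tag{5}
$$

It uses three operations.

**Probe:** To probe $\lambda$, all clients run SWEEP$(\lambda)$ and report $J_g$ for the resulting policy $\pi$. If the sum exceeds $\bar K$, then $(\lambda,\pi)$ replaces $(\lambda^-,\pi^-)$. Otherwise it replaces $(\lambda^+,\pi^+)$.

**Bid:** Each client also runs a single *shadow* copy of SWEEP, with the price left unspecified. Every comparison tests the sign of an affine function of $\lambda$, which one query reveals. The shadow advances as long as the outcome is the same for all $\lambda\in(\lambda^-,\lambda^+)$. Otherwise it pauses, and the client bids the unique root of that function, which lies in this open interval. The bid has weight $2^{-r}$, where $r$ is the number of comparisons the shadow has completed.

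**Splice:** List the (client, state) pairs, client by client. The spliced policy follows $\pi^-$ on an initial segment of the list, randomizes between $\pi^-$ and $\pi^+$ on the next pair, and follows $\pi^+$ on the rest.

**Lemma 3.** Under (5), at most $\lceil\log_2|\mathcal S|\rceil+1$ rounds suffice to find a spliced policy $\pi$ with $\bar J_g^\pi=\bar K$. It satisfies

$$
\bar J_c^\pi-J^*\le\frac{NH(\lambda^+-\lambda^-)}{1-\gamma}.
$$

> **Algorithm 2: Threshold Primal-Dual Search**
>
> **Initialize.** Obtain $\pi^-$ from SWEEP$(0)$. If it is feasible, output it and stop. Otherwise set $\lambda^-=0$, $\lambda^+=H$ and $\pi^+\equiv0$.
>
> **For** epochs $j=1,2,\dots$:
> 1. Probe $(\lambda^-+\lambda^+)/2$.
> 2. Advance every shadow until it pauses or finishes.
> 3. If all shadows have finished, let $\pi^\circ$ be their joint result. If $\bar J_g^{\pi^\circ}>\bar K$, replace $(\lambda^-,\pi^-)$ by $(\lambda^+,\pi^\circ)$. If not, replace $(\lambda^+,\pi^+)$ by $(\lambda^-,\pi^\circ)$. Output the spliced policy and stop.
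> 4. Otherwise, probe a weighted median of the bids and output the spliced policy.

Our main result is the following.

**Theorem 2.** Let Assumption 1 hold. Let $\pi_T$ be the latest output of Algorithm 2 after $T$ rounds, with $\pi_T\equiv0$ before the first output. For every $T$,

$$
\bar J_g^{\pi_T}\le\bar K,\qquad 0\le\bar J_c^{\pi_T}-J^*\le\frac{4NH^2}{1-\gamma}\,2^{-T/(4R)}.
$$

Moreover, the algorithm stops within

$$
12R\,(R+\log_2N)
$$

rounds, and its last output is exactly optimal for (1). Every output is stationary and decentralized. All clients except at most one follow deterministic threshold policies. The remaining client splices two such policies and randomizes in at most one state.

The midpoint probes halve the price interval, and Lemma 3 turns this into the geometric rate. The median probes shrink the total weight of the bids until every shadow finishes. One policy is then greedy on the whole interval, so the interval can be collapsed to a point. The full proofs are in Appendices A.3–A.5.

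**Remark:** One iteration of [1] reads $(L+1)(M+1)\ge R/4$ advantage differences per client. With the query budget of $t$ such iterations, Theorem 2 gives a gap of at most $4NH^22^{-t/16}/(1-\gamma)$. The exponent is thus an absolute constant, for all $L$, $M$ and $\gamma$.

### 4.2 Inexact Gradients and a Lower Bound

Exact termination requires exact queries, but feasibility does not. Nor do evaluation errors accumulate over rounds.

**Theorem 3.** Let Assumption 1 hold, and let the numbers $\kappa(y)$ be known. Suppose that each value $\Delta_\lambda^\pi(s)$ and $J_g^\pi$ is observed with an arbitrary error of at most $\zeta$. For every integer $j\ge0$, at most $(j+1)(R+1)$ rounds suffice to find a policy with

$$
\bar J_g\le\bar K,\qquad\bar J_c-J^*\le\frac{N}{1-\gamma}\big(H2^{-j}+10H^2\zeta\big).
$$

Every client follows a deterministic threshold policy, which at most one client selects by a coin toss at time zero.

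**Proposition 1.** There is a price at which any deterministic algorithm receiving one bit per query needs at least $(M+1)\log_2L$ queries to find a greedy policy, in the worst case over clients satisfying Assumption 1.

The proofs are in Appendices A.6 and A.7.

## 5 Conclusion

Single crossing of the advantage function reduces each client's problem to a few binary searches. Combined with a search over one price, it replaces the averaged $O(1/\sqrt T)$ guarantee of [1] by feasible outputs, geometric convergence and exact termination.

**Limitations:** Like the theorem they improve, our results concern the relaxed budget in (1), and not a limit enforced in every slot. The policies that are queried, unlike those that are output, may exceed the budget. Our bounds use Assumption 1 and grow with $M$, so they do not improve on [3–7] for general CMDPs. We have not evaluated the algorithm experimentally.

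## A Appendix

### A.1 Policy Comparison

Subtracting two Bellman equations gives the standard performance difference identity

$$
V_\lambda^{\pi'}-V_\lambda^\pi=(I-\delta P^{\pi'})^{-1}\big[(\pi'-\pi)\Delta_\lambda^\pi\big],\tag{6}
$$

where the product in brackets is taken state by state. The inverse matrix is non-negative, has row sums $H$, and has diagonal entries at least $1$.

**Lemma 4.** At any fixed price, the following hold.

(a) If $\pi$ is $\epsilon$-greedy on $X\subseteq\mathcal S$ and $\pi'=\pi$ outside $X$, then $V^\pi\le V^{\pi'}+H\epsilon$.

(b) If $\pi$ and $\pi'$ differ only at $s$, with $\pi(s)=0$ and $\pi'(s)=1$, then for some $m,m'\ge1$,
$$
V^{\pi'}(s)-V^\pi(s)=m'\Delta^\pi(s)=m\Delta^{\pi'}(s).
$$

(c) If $\pi$ is $\epsilon$-greedy everywhere, then $J_\lambda^\pi\le J_\lambda^\sigma+\epsilon/(1-\gamma)$, where $J^\sigma_\lambda$ is this client's cost under any joint policy $\sigma$.

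(d) The policy $\pi\equiv0$ is greedy when $\lambda=H$.

*Proof.* In (a), the bracket in (6) is at least $-\epsilon$. For (b), evaluate (6) at $s$, and then exchange the two policies. For (c), telescoping gives
$$
J_\lambda^\sigma-J_\lambda^\pi=\mathbb E^\sigma\sum_t\gamma^tA_\lambda^\pi(s_t,a_t).
$$
In (d), the price is never paid, so $0\le V^\pi_\lambda\le H$. Then (3) gives $\Delta_\lambda^\pi\ge\lambda-1-\delta H=0$. ∎

### A.2 Proof of Lemma 1

Negating $v$, $C$ and $\ell$ if necessary, we may assume that $o=+1$. Put $\theta_x=\ell/w_x\ge0$ and $e_x=b_x-\theta_x$. We know that $e_{x_0}\le0$, and must show that $e_x\le0$ for $x>x_0$. By B2, $\theta_x$ is non-decreasing and $\theta_x\mu_{2,x}$ is non-increasing.

The last term of (4) equals both $\delta\beta_xD_x-m_xb_x$ and $(1-m_x)b_x-\delta(1-\beta_x)D_{x+1}$. Since $\ell u_x=\theta_x(m_x-\mu_{2,x})$, we can write (4) in two ways:

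$$
(1-\delta)v_x=C-\theta_x\mu_{2,x}-m_xe_x+\delta\beta_xD_x,\tag{7}
$$

$$
(1-\delta)v_x=C-\theta_x\mu_{2,x}+\theta_x+(1-m_x)e_x-\delta(1-\beta_x)D_{x+1}.\tag{8}
$$

Let $x_0<x\le L$, and put $\omega_x=1+\delta(\beta_x-\beta_{x-1})\ge1$. Subtract (7) at $x$ from (8) at $x-1$. Because $\theta_x\mu_{2,x}\le\theta_{x-1}\mu_{2,x-1}$, this yields

$$
\omega_xD_x\le\theta_{x-1}+(1-m_{x-1})e_{x-1}+m_xe_x.
$$

Define $d_x=(D_x-\theta_{x-1})^+$, so that $d_{L+1}=0$. Since $\omega_x\theta_{x-1}\ge\theta_{x-1}$, we obtain

$$
\omega_xd_x\le(1-m_{x-1})e_{x-1}^++m_xe_x^+.\tag{9}
$$

On the other hand, $D_x\le d_x+\theta_x$ and $D_{x+1}\le d_{x+1}+\theta_x$. The definition of $b_x$ then gives

$$
e_x^+\le\delta\beta_xd_x+\delta(1-\beta_x)d_{x+1}.\tag{10}
$$

Sum (9) and (10) over $x_0<x\le L$, using $e_{x_0}^+=0$ and $d_{L+1}=0$:

$$
\sum_x\omega_xd_x\le\sum_xe_x^+\le\sum_x\delta(1+\beta_x-\beta_{x-1})d_x=\sum_x\omega_xd_x-(1-\delta)\sum_xd_x.
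$$

Hence every $d_x$ vanishes, and by (10) so does every $e_x^+$. ∎

### A.3 Proof of Lemma 2

Let $B=\lceil\log_2L\rceil$. SOLVE(2), SOLVE(1) and SOLVE(0) make at most $B$, $2B+1$ and $4B+3$ comparisons, respectively. The orientation takes one more per layer, so the total is at most $R$.

Fix a layer $y$, and let $X_i=\{(x,y):x\ge i\}$. SOLVE($i$) changes the policy only on $X_i$. We show that its result is $\epsilon_i$-greedy on $X_i$, where $\epsilon_2=2\zeta$ and $\epsilon_i=2H\epsilon_{i+1}$. Note that if a comparison with $-\zeta$ succeeds, the true value is negative. If it fails, the true value is at least $-2\zeta$.

*The case $i=2$.* Write $\Delta^k(x)$ for $\Delta_\lambda^\pi(x,y)$ under threshold $k$, and let $k$ be the threshold returned.

If $k\ge2$, the comparison at $j=k$ succeeded, so $o\Delta^{k-1}(k)<0$. Lemma 4(b) gives $o\Delta^k(k)<0$. The contrapositive of Theorem 1(a) then gives $o\Delta^k(x)<0$ for $2\le x\le k$. Thus the expensive action is the better one wherever it is used.

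If $k<L$, the comparison at $j=k+1$ failed, so $o\Delta^k(k+1)\ge-2\zeta$. Theorem 1(b) extends this bound to every $x>k$. The policy is therefore $2\zeta$-greedy on $X_2$.

*The cases $i=1,0$.* Let $s=(i,y)$ and $\epsilon=\epsilon_{i+1}$, and let $\pi$ be the policy after the first recursive call. If the comparison fails, then $\pi$ is $2\zeta$-greedy at $s$, and we are done.

Otherwise $\Delta^\pi(s)<0$. Let $\pi'$ be the policy after the second call. Let $\tilde\pi$ and $\tilde\pi'$ be obtained from $\pi$ and $\pi'$ by switching the action at $s$. Outside $X_{i+1}$, we have $\tilde\pi=\pi'$ and $\tilde\pi'=\pi$. Parts (a), (b) and (a) of Lemma 4 give, in turn,

$$
V^{\pi'}(s)\le V^{\tilde\pi}(s)+H\epsilon\le V^\pi(s)+H\epsilon\le V^{\tilde\pi'}(s)+2H\epsilon.
$$

Applying Lemma 4(b) to $\tilde\pi'$ and $\pi'$, we get $\Delta^{\pi'}(s)\le2H\epsilon$, as required.

Thus layer $y$ is $8H^2\zeta$-greedy when SOLVE(0) ends. Later steps change only layers with smaller stall counts, which do not affect (3) in layer $y$. ∎

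### A.4 Proof of Lemma 3

*Meeting the budget.* Switch the clients from $\pi^+$ to $\pi^-$ one at a time. The values of $J_g$ already reported identify a client whose switch takes the total from at most $\bar K$ to above $\bar K$. Bisect over the initial segments of that client's states, keeping one endpoint on each side of the budget. No monotonicity is needed. After at most $\lceil\log_2|\mathcal S|\rceil$ queries, we have policies $\pi_0,\pi_1$ that differ in one state $s$, with totals $G_0\le\bar K<G_1$.

Let $G_p$ be the total under $\pi_p=(1-p)\pi_0+p\pi_1$. The expected discounted number of visits to $s$ is $h/(1-z_p)$. Here $h$ is the expected discount at the first visit, which does not depend on $p$. The expected discount over one return to $s$ is $z_p\le\gamma$, which is affine in $p$.

By the telescoping identity in the proof of Lemma 4(c), applied to $g$, the difference $G_p-G_0$ is proportional to $p/(1-z_p)$. Therefore

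$$
\frac{G_p-G_0}{G_1-G_0}=\frac{p}{p+(1-p)\nu},\qquad\nu=\frac{1-z_0}{1-z_1}>0.
$$

One query at $p=1/2$ determines $\nu$, after which we solve $G_p=\bar K$ for $p\in[0,1)$.

*Bounding the gap.* Let $w=\lambda^+-\lambda^-$, and fix a client. Since $\pi^-$ is greedy at $\lambda^-$,

$$
V_{\lambda^+}^{\pi^-}\le V_{\lambda^-}^{\pi^-}+wH\le V_{\lambda^-}^{\pi^+}+wH\le V_{\lambda^+}^{\pi^+}+wH.
$$

Since $\pi^+$ is greedy at $\lambda^+$, the vector $(\pi^--\pi^+)\Delta_{\lambda^+}^{\pi^+}$ is non-negative. By (6), each of its entries is therefore at most $wH$.

The spliced policy $\pi$ lies between $\pi^-$ and $\pi^+$ in every state, so $(\pi-\pi^+)\Delta_{\lambda^+}^{\pi^+}\le wH$ as well. Telescoping gives $J_{\lambda^+}^\pi\le J_{\lambda^+}^{\pi^+}+wH/(1-\gamma)$. Summing over clients and using Lemma 4(c), we find that every feasible $\sigma$ satisfies

$$
\bar J_c^\pi+\lambda^+\bar K=\bar J_{\lambda^+}^\pi\le\bar J_{\lambda^+}^\sigma+\frac{NwH}{1-\gamma}\le\bar J_c^\sigma+\lambda^+\bar K+\frac{NwH}{1-\gamma}.
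$$

Taking the infimum over $\sigma$ completes the proof. ∎

### A.5 Proof of Theorem 2

If the algorithm stops during initialization, its output is feasible and greedy at price zero, and is optimal by Lemma 4(c). Otherwise, Lemmas 2 and 4(d) establish (5). Every probe preserves (5). It also preserves $\lambda^-<\lambda^+$, because it is made at an interior price.

*The last output is optimal.* The price intervals are nested. Hence each comparison completed by a shadow has the same outcome for every price in the current open interval. When all shadows finish, $\pi^\circ$ is the result of SWEEP$(\lambda)$ for every such $\lambda$.

By Lemma 2, $\pi^\circ$ is greedy throughout the open interval. By continuity of its advantages in $\lambda$, it is greedy at both endpoints too. Step 3 therefore preserves (5) and makes $\lambda^-=\lambda^+$. Lemma 3 shows that the last output is optimal, and that all outputs are feasible.

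*Bounding the optimality gap.* Initialization takes at most $R+1$ rounds. An epoch takes at most $2(R+1)$ rounds for its probes and any query in step 3, at most $R$ for the shadows, and at most $\lceil\log_2|\mathcal S|\rceil+1$ for the splice. Since $\lceil\log_2|\mathcal S|\rceil+3\le B+M+4\le R$, an epoch takes at most $4R$ rounds.

After $T$ rounds, either the algorithm has stopped, or it has completed $j\ge T/(4R)-2$ epochs. The midpoint probes ensure that $\lambda^+-\lambda^-\le H2^{-j}$ at the end of epoch $j$. By Lemma 3, the gap is at most $NH^22^{-j}/(1-\gamma)$. This bound also holds for $j=0$, because $0\le\bar J_c\le N/(1-\gamma)$. The stated rate follows.

*Bounding the number of epochs.* Let $\Phi_j$ be the total weight of the bids after step 2 of epoch $j$, so that $\Phi_1\le N$. Let $\bar\lambda$ be the weighted median. The bids at or below $\bar\lambda$ carry at least half of the weight, and so do the bids at or above it.

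After $\bar\lambda$ is probed, one of these two groups lies outside the open price interval. In the next epoch, every client in that group completes another comparison, so its weight at least halves. No weight increases. Thus $\Phi_{j+1}\le\frac34\Phi_j$.

If epoch $j$ is not the last, some shadow is unfinished, and so

$$
2^{-(R-1)}\le\Phi_j\le N(3/4)^{j-1}.
$$

Since $(3/4)^3<1/2$, this forces $j\le1+3(R-1+\log_2N)$. The last epoch thus has index at most $3(R+\log_2N)-1$. Including initialization, the algorithm uses at most $12R(R+\log_2N)$ rounds. ∎

### A.6 Proof of Theorem 3

If $\bar K<N\zeta$, return $\pi\equiv0$. By Lemma 4(c) and (d), its gap is at most $H\bar K\le HN\zeta$.

Otherwise, put $K'=\bar K-N\zeta\ge0$. Run the initialization and $j$ midpoint probes, comparing the estimated totals with $K'$. The policy $\pi\equiv0$ is assigned its exact total, which is zero. If the initialization stops, its output is feasible. By Lemmas 2 and 4(c), its gap is at most $8NH^2\zeta/(1-\gamma)$.

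In the remaining case, $w=\lambda^+-\lambda^-=H2^{-j}$. Switch the clients from $\pi^+$ to $\pi^-$ one at a time. The client at which the estimated total first exceeds $K'$ tosses a coin, with its bias chosen so that the expected estimated total equals $K'$. The true total then lies in $[\bar K-2N\zeta,\bar K]$.

Raising the price from $\lambda^-$ to $\lambda^+$ increases any client's $J_\lambda$ by an amount in $[0,w/(1-\gamma)]$. For each client and each feasible $\sigma$, Lemmas 2 and 4(c) therefore give

$$
J_{\lambda^+}^{\pi^\pm}\le J_{\lambda^+}^\sigma+\frac{8H^2\zeta+w}{1-\gamma}.
$$

Average over the coin and sum over clients. Since $\lambda^+(\bar J_g^\sigma-\bar J_g)\le2HN\zeta$, we conclude that

$$
\bar J_c-\bar J_c^\sigma\le2HN\zeta+\frac{N(8H^2\zeta+w)}{1-\gamma}\le\frac{N(10H^2\zeta+H2^{-j})}{1-\gamma}.\qquad∎
$$

### A.7 Proof of Proposition 1

For $\lambda\in(0,1]$ and $k\in\{1,\dots,L\}^{M+1}$, consider the client with $c((x,y),a)=\mathbb 1\{x=0\}$, $\beta=1/2$ and $\mu_2=0$. Let $\mu_1(x,y)=1/2$ for $x\le k(y)$, and $\mu_1(x,y)=\lambda/(4H)$ otherwise. This client satisfies Assumption 1.

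All greedy policies have the optimal value function $V$, and hence the same $\Delta$. Since $0\le V\le2H$, equation (3) gives $\Delta(x,y)\ge\lambda/2>0$ for $x>k(y)$.

Now consider the limiting model at $\lambda=0$. The buffer can drain from every state, so $V>0$. For $x\ge2$, we have $V(x,y)=\mathbb E[\delta^\tau]V(x-1,y)$, where $\tau\ge1$ is the time taken to reach level $x-1$. Thus $V$ is strictly decreasing on $x\ge1$, and $\Delta(x,y)<0$ for $2\le x\le k(y)$.

By continuity, one sufficiently small $\lambda>0$ preserves these strict inequalities for all of the finitely many $k$. At this price, a greedy policy determines $k$. The algorithm's binary decision tree must therefore have at least $L^{M+1}$ leaves, and so its depth is at least $(M+1)\log_2L$. ∎
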